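# The High Contact Principle for Impulse Control of Uniformly Elliptic Stochastic Functional Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the high contact principle, with optimal regularity, for finite horizon impulse control of uniformly elliptic stochastic functional differential equations. The coefficients and the running reward are bounded and Lipschitz in the path, both uniformly and in an integrated $L^1$ sense, which allows pointwise delays in the volatility. Impulses are bounded, non-expansive and carry a fixed cost, and the impulse map and the Lipschitz cost are $C^{1,1}$ in the state. The value is then $C^{1,1}$ in the present state, Lipschitz in time and $L^1$-Lipschitz in the history, and it is the unique regular solution of the path-dependent quasi-variational inequality. The exponent one cannot be raised. If the volatility only satisfies the $L^p$ version of the condition, $1<p\le2$, the $C^{1,1}$ estimate can fail. For $p=2$, the hypothesis under which Jönsson and Perninge construct optimal controls, the value can have a kink on the free boundary.

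## 1 Introduction

In impulse control one watches a diffusing state and may displace it, at a cost, at times of one's choosing. When the dynamics have memory, a control $\nu=(\tau_i,\xi_i)_{i\ge1}$ produces the state
$$dX_t=a(t,X)\,dt+b(t,X)\,dB_t\quad(\tau_i<t<\tau_{i+1}),\qquad X_{\tau_i}=\Gamma(X_{\tau_i-},\xi_i),\tag{1.1}$$
where $a$ and $b$ depend on the path of $X$ up to time $t$. The aim is to maximise
$$\mathbb E\Big[\int_0^Tf(t,X)\,dt-\sum_{\tau_i<T}\ell(X_{\tau_i-},\xi_i,\tau_i)\Big].$$
The model case is a stochastic delay differential equation (SDDE), whose coefficients are functions of $(t,X_t,X_{t-\delta})$.

Jönsson and Perninge [17] construct an optimal control by means of Snell envelopes. They point to two drawbacks of the older method, based on obstacle problems and the high contact (smooth fit) principle. It presupposes a Markovian state, and it needs a solution whose regularity is hard to establish. This leaves two questions.

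- Does high contact hold without the Markov property?
- Is the value regular enough to be used in a verification theorem?

### 1.1 A brief account of regularity in the two approaches

For non-degenerate Markov diffusions both questions have classical answers. The quasi-variational inequality goes back to Bensoussan and Lions [2], and the verification theorem built on high contact to Brekke and Øksendal [6]. Caffarelli and Friedman [8] obtained bounded second derivatives for a stationary problem. This is optimal, since second derivatives generally jump at the free boundary. Guo and Wu [16] and Chen and Guo [9] proved smooth fit through Sobolev estimates.

The martingale approach [12, 17] applies to path-dependent problems, but it does not give derivatives of the value. Regularity for equations with memory has instead been studied without impulses. Rosestolato and Święch [19] treat Kolmogorov equations. De Feo, Federico and Święch [10] prove $C^{1,\alpha}$ regularity in the present state for continuous control with distributed delays given by Sobolev kernels. See also [11] for $C^{1,1}$ regularity in Hilbert spaces and [4] for linear equations involving an integral of the path. For stopping problems in Hilbert spaces, smooth fit is obtained in [15] for linear dynamics, and in [3] from a smoothing property of the transition semigroup, which delay equations lack. We know of no earlier high contact theorem for impulse control with a pointwise delay in the coefficients.

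### 1.2 Contribution and approach

Besides a uniform Lipschitz condition, [17] imposes the integrated condition
$$\int_0^t|\varphi(s,\eta)-\varphi(s,\eta')|^p\,ds\le K\int_0^t|\eta_s-\eta'_s|^p\,ds,\tag{$L^p$}$$
with $p=1$ for the drift and $p=2$ for the volatility. Lipschitz SDDEs satisfy it for every $p\ge1$. We show that regularity depends on this exponent.

We assume uniform ellipticity, bounded $a,b,f$, and bounded non-expansive impulses with a fixed cost and $C^{1,1}$ dependence on the state (Assumptions 1 and 2). If $a,b,f$ satisfy $(L^1)$, both questions have a positive answer (Theorems 4.1 and 5.1). No differentiability of $a,b,f$, no convexity and no subadditivity of the cost is needed. As a consequence, restricting the interventions to a grid of mesh $h$ costs only $O(h)$ (Theorem 6.1). If $b$ only satisfies $(L^p)$ with $1<p\le2$, the $C^{1,1}$ estimate can fail, and for $p=2$ so can high contact (Theorem 6.2).

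We do not decide whether differentiability survives for $1<p<2$. Nor do we treat random or unbounded coefficients, which [17] allows.

The difficulty comes from combining impulses with memory. Postponing an impulse by $h$ alters the history on an interval of length $h$. Through a delayed volatility this moves the later trajectory by $\sqrt h$. Comparing trajectories thus only shows that the obstacle is $\frac12$-Hölder in time, which is too little for high contact. To do better one needs a bound on the Hessian of the value, and that bound needs the time regularity of the obstacle. As impulses are not small, this loop has no evident small parameter.

We create one by weighting all estimates with $e^{-\mu V}$, where $V$ is the value itself. An optimal impulse raises $V$ by at least the fixed cost, so for large $\mu$ everything evaluated at its target becomes small.

Three other ingredients are borrowed. We limit the number of interventions as in [17]. We freeze the history to obtain a finite-dimensional problem, in the spirit of [18, 19, 10]. For that problem we adapt the quadratic growth argument for obstacle problems [7] and Schauder estimates with measurable time dependence [5].

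Section 2 contains the formulation and an estimate for the frozen problem. Section 3 treats stability of the value. The verification theorem is in Section 4, and Section 5 shows that the value has the regularity it requires. Section 6 contains the applications and the counterexample.

## 2 Formulation, assumptions and auxiliary results

Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. Let $\mathcal D$ be the set of càdlàg paths $[0,T]\to\mathbb R^n$, and put $\|\eta\|_t=\int_0^t|\eta_s|ds$.

A *state* is a triple $z=(t,x,\eta)\in[0,T]\times\mathbb R^n\times\mathcal D$, in which only the restriction of $\eta$ to $[0,t)$ matters. We write $\eta^{t,x}$ for the path equal to $\eta$ on $[0,t)$ and to $x$ on $[t,T]$. Continuity of functions of the state refers to
$$\mathsf d(z,z')=|x-x'|+\sqrt{t'-t}+\|\eta^{t,x}-\eta'\|_{t'}^{1/2}\qquad(t\le t').$$
Derivatives in $x$ are denoted by $D$. We fix $K\ge1$, and $C$ denotes constants depending only on $n,T,K$.

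**Assumptions 1.** The maps $a,b,f$ from $[0,T]\times\mathcal D$ to $\mathbb R^n,\mathbb R^{n\times n},\mathbb R$ are Borel, right-continuous in $t$ and bounded by $K$, and $bb^\top\ge K^{-1}I$. Each $\varphi\in\{a,b,f\}$ satisfies
$$|\varphi(t,\eta)-\varphi(t,\eta')|\le K\sup_{s\le t}|\eta_s-\eta_s'|,\tag{2.1}$$
$$\int_0^t|\varphi(s,\eta)-\varphi(s,\eta')|\,ds\le K\|\eta-\eta'\|_t.\tag{2.2}$$

**Assumptions 2.** The set $U\subset\mathbb R^m$ is compact, and $\Gamma:\mathbb R^n\times U\to\mathbb R^n$ and $\ell:\mathbb R^n\times U\times[0,T]\to\mathbb R$ are continuous, with
$$|\Gamma(x,u)-x|\le K,\qquad|\Gamma(x,u)-\Gamma(x',u)|\le|x-x'|,\qquad\ell\ge K^{-1}.$$
Moreover, $\ell$ is $K$-Lipschitz in $(x,t)$, and $D\Gamma$ and $D\ell$ exist and are $K$-Lipschitz in $x$.

A control for $z$ consists of stopping times $t\le\tau_1\le\tau_2\le\dots\le T$ and $U$-valued, $\mathcal F_{\tau_i}$-measurable variables $\xi_i$, such that $N=\#\{i:\tau_i<T\}$ is a.s. finite. The trajectory $X$ equals $\eta$ on $[0,t)$, starts from $x$ and follows (1.1). Simultaneous impulses are applied in order. With $x_i$ the position just before the $i$th impulse, put
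$$J(z,\nu)=\mathbb E\Big[\int_t^Tf(s,X)\,ds-\sum_{i\le N}\ell(x_i,\xi_i,\tau_i)\Big].$$
Let $V^k(z)$ be the supremum of $J(z,\nu)$ over controls with $N\le k$, and let $V=V^\infty$. Clearly $|V^k(z)|\le K(T-t)$. The intervention operator and the intervention regions are
$$\mathcal MW(z)=\max_{u\in U}\{W(t,\Gamma(x,u),\eta)-\ell(x,u,t)\},\qquad\mathcal I_k=\{V^k=\mathcal MV^{k-1}\},\quad\mathcal I_0=\emptyset.$$

Write $\Delta_y^2g(x)=g(x+y)-2g(x)+g(x-y)$ and $\Delta^3_yg(x)=\Delta_y^2g(x+y)-\Delta^2_yg(x)$. We use two classical facts: Schwarz's lemma on symmetric second derivatives, and the description of Hölder spaces by differences [20].

**Lemma 2.1.** *Let $g$ be bounded and continuous on an open ball.*

*(i) If $\limsup_{y\to0}|\Delta_y^2g(x)|/|y|^2\le L$ for every $x$, then $Dg$ exists and is $L$-Lipschitz.*

*(ii) If $|\Delta^3_yg|\le L|y|^{5/2}$ for $|y|\le r$, then $g$ is $C^{2,1/2}$ on smaller balls, with norm controlled by $L$, $r$, $\sup|g|$ and the radii.*

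The next lemma is finite-dimensional. Fix $(t_0,x_0)$, and let $\alpha,\beta$ be deterministic measurable functions of $t\ge t_0$ with $|\alpha|,|\beta|\le K$ and $\beta\beta^\top\ge K^{-1}I$. Put
$$P_{s,t}g(x)=\mathbb E\,g\Big(x+\int_s^t\alpha_r\,dr+\int_s^t\beta_r\,dB_r\Big),$$
and let $\mathsf p_{s,t}(x,\cdot)$ be the corresponding Gaussian density. Given $(t_i,x_i)$, write $d_i(t,x)=|x-x_i|+\sqrt{t-t_i}$ for $t\ge t_i$.

**Lemma 2.2.** *Let $v$ be bounded and continuous on $[t_0,\infty)\times\mathbb R^n$, let $I$ be a closed subset of this domain, and let $Q>0$ and $0<\rho\le1$. Put $F_h(t,\cdot)=h^{-1}\big(P_{t,t+h}v(t+h)-v(t)\big)$. Suppose that:*

*(a) $\limsup_{h\downarrow0}|F_h|\le Q(\mathbf 1_I+d_0/\rho)$ at every point;*

*(b) if $d_0(t_1,x_1)\le\rho$, then $|v-v(t_1,x_1)|\le Q\rho\,d_1$ for $t\ge t_1$;*

*(c) if in addition $(t_1,x_1)\in I$, there is $q$ with $|q|\le Q\rho$ such that $v(t,x)\ge v(t_1,x_1)+q\cdot(x-x_1)-Qd_1(t,x)^2$ for $t\ge t_1$.*

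*Then*
$$\limsup_{y\to0}|\Delta^2_yv(t_0,x_0)|/|y|^2\le CQ.\tag{2.3}$$
*If $r=\min\{\rho,\inf_Id_0\}$ is positive, then also*
$$|\Delta_y^3v(t_0,x_0)|\le CQr^{-1/2}|y|^{5/2}\qquad(|y|\le r).\tag{2.4}$$

*Proof. Step 1: integrating (a).* Let $g=Q(1+d_0/\rho)$. We claim that
$$|P_{s,t}v(t)-v(s)|\le\int_s^tP_{s,s'}g(s')\,ds'.\tag{2.5}$$
Fix $t$, a sign and $\varepsilon>0$. For large $C$, the function $\omega(s,x)=e^{C(t-s)}(1+|x|^2)$ satisfies $\omega(s)-P_{s,s+h}\omega(s+h)\ge h$. Consider
$$\Psi(s)=\pm\big(v(s)-P_{s,t}v(t)\big)-\int_s^tP_{s,s'}g(s')\,ds'-\varepsilon\omega(s).$$
If $\Psi$ is positive somewhere, it has a maximum at some $(s,x)$ with $s<t$. At that point
$$0\ge\frac{P_{s,s+h}\Psi(s+h)-\Psi(s)}h\ge\pm F_h(s)+\frac1h\int_s^{s+h}P_{s,s'}g(s')\,ds'+\varepsilon,$$
which contradicts (a) as $h\downarrow0$. This proves (2.5).

In particular, on bounded time intervals the $F_h$, $h\le1$, are dominated by a multiple of $1+|x|$. Telescoping in the definition of $F_h$ also gives, pointwise,
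$$v(s)=P_{s,t}v(t)-\lim_{h\downarrow0}\int_s^tP_{s,s'}F_h(s')\,ds'.\tag{2.6}$$

*Step 2: quadratic growth.* Let $(t_1,x_1)$ and $q$ be as in (c), and put $\tilde v=v-v(t_1,x_1)-q\cdot(x-x_1)$ for $t\ge t_1$. We know that $\tilde v\ge-Qd_1^2$ and $|\tilde v|\le2Q\rho d_1$, and we claim that
$$|\tilde v|\le CQd_1^2.\tag{2.7}$$
For $\varepsilon>0$ the number $\Theta=\sup\tilde v^+/(d_1+\varepsilon)^2$ is finite. Take $(s,y)$ with $s\ge t_1$, and let $\sigma=d_1(s,y)+\varepsilon$. If $\sigma>\rho$, then $\tilde v(s,y)\le2Q\sigma^2$. Otherwise let $t=t_1+2\sigma^2$, so that $\sigma^2\le t-s\le2\sigma^2$. From (2.5), $\tilde v(t_1,x_1)=0$ and the lower bound on $\tilde v$ we get
$$P_{t_1,t}\tilde v^+(t)(x_1)\le CQ\sigma^2,\qquad\tilde v(s,y)\le P_{s,t}\tilde v^+(t)(y)+CQ\sigma^2.$$

Split the last integral at $|x-x_1|=R\sigma$. Inside this ball $\mathsf p_{s,t}(y,\cdot)\le C_R\,\mathsf p_{t_1,t}(x_1,\cdot)$, so the contribution is at most $C_RCQ\sigma^2$. Outside it, $\tilde v^+(t,x)\le\Theta(|x-x_1|+3\sigma)^2$, and the contribution is at most $\Theta\sigma^2/2$ once $R=R(n,K)$ is large. Hence $\Theta\le CQ+\Theta/2$. Letting $\varepsilon\downarrow0$ gives (2.7).

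*Step 3: conclusion.* If $r=0$, then $(t_0,x_0)\in I$ and (2.7) gives (2.3). Let $r>0$ and $t=t_0+r^2$. There is an affine function $l$ with
$$|v(t,x)-l(x)|\le CQ(r+|x-x_0|)^2.$$
For $r=\rho$ this follows from (b) at $(t_0,x_0)$. For $r<\rho$ it follows from (2.7) at a point of $I$ where $d_0=r$. Also, (a) gives $\limsup|F_h|\le2Qd_0/r$ everywhere.

Gaussian derivative bounds give, for $\sigma=\sqrt{s-t_0}\le1$, $i=1,2$ and $j=2,3$,
$$\int|\Delta^j_y\mathsf p_{t_0,s}(x_0,x)|\,(\sigma+|x-x_0|)^i\,dx\le C(\sigma+|y|)^i\min\{1,|y|/\sigma\}^j,$$
where the differences act on $x_0$. Apply $\Delta_y^j$ to (2.6) at $(t_0,x_0)$. It annihilates $P_{t_0,t}l$, so for $|y|\le r$ Fatou's lemma yields
$$|\Delta_y^jv(t_0,x_0)|\le CQr^{2-j}|y|^j+\frac{CQ}r\int_0^r(\sigma+|y|)\min\{1,|y|/\sigma\}^j\,\sigma\,d\sigma.$$
The integrand is at most $2|y|^2$ for $j=2$, and at most $2|y|^{5/2}\sigma^{-1/2}$ for $j=3$. This proves (2.3) and (2.4). $\square$

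## 3 Stability of the value in connection to the initial state

This section collects what can be obtained by comparing trajectories. Assumptions 1 and 2 are in force until Section 6.3.

**Lemma 3.1.** *In the definition of $V^k$, $k\le\infty$, it suffices to use controls with $\mathbb EN^2\le C$. In particular, $V^k\to V$ uniformly.*

*Proof.* Put $n_0=2K^2T$. Given a control, cancel all impulses from the first index $i$ for which $\mathbb E[(N-i+1)^+\mid\mathcal F_{\tau_i}]>n_0$. When this happens we lose at most $2KT$ in running reward and save at least $n_0/K$ in conditional expected cost. So $J$ does not decrease.

The new number $N'$ of impulses satisfies $\mathbb E(N'-i+1)^+\le n_0\mathbb P(N'\ge i)$. Taking $i=1$, and then summing over $i$, gives $\mathbb EN'\le n_0$ and $\mathbb EN'^2\le2n_0^2$. Finally, keeping only the first $k$ impulses loses at most $2KT\,\mathbb P(N'>k)$. $\square$

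**Theorem 3.1.** *For all $k\le\infty$,*
$$|V^k(z)-V^k(z')|+|\mathcal MV^k(z)-\mathcal MV^k(z')|\le C\,\mathsf d(z,z').\tag{3.1}$$

*Proof.* We may assume $t\le t'<T$. Let $\nu$ be a control for $z$ with $\mathbb EN^2\le C$, and let $\nu'$ be the control for $z'$ with the same impulses at the times $\tau_i\vee t'$. Every control for $z'$ with this moment bound arises in this way. Let $X,X'$ be the trajectories.

Let $\hat X$ start from $x'$ at time $t$, move only through the impulses of $\nu$ on $[t,t')$, and equal $X'$ afterwards. Let $X''$ equal $\eta'$ on $[0,t')$ and $X$ afterwards, and put
$$e_s=\sum_{\varphi\in\{a,b,f\}}|\varphi(s,X)-\varphi(s,X'')|.$$

Impulses do not increase the norm of $Y=X-\hat X$. Between impulses, the coefficients of $Y$ are bounded by $C$ before $t'$, and by $e_s+C\sup_{t\le r\le s}|Y_r|$ afterwards. Put $Y^*=|x-x'|\vee\sup|Y|$. Itô's formula for $|Y|^2$ and the inequalities of Burkholder–Davis–Gundy and Grönwall give
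$$\mathbb E(Y^*)^2\le C\Big(|x-x'|^2+t'-t+\mathbb E\int_{t'}^Te_s^2ds\Big).$$
The two payoffs differ by at most $C(1+N)(Y^*+t'-t)+\int_{t'}^Te_sds$. Therefore
$$|J(z,\nu)-J(z',\nu')|\le C\Big(|x-x'|^2+t'-t+\mathbb E\int_{t'}^Te_s^2ds\Big)^{1/2}.\tag{3.2}$$

Since $e$ and the jumps are bounded, (2.2) gives
$$\mathbb E\int_{t'}^T e_s^2ds\le C\,\mathbb E\|X-\eta'\|_{t'}\le C\big(\|\eta^{t,x}-\eta'\|_{t'}+t'-t\big).$$
This proves the bound for $V^k$. The bound for $\mathcal MV^k$ follows by Assumptions 2. $\square$

For $\varepsilon>0$ put $(R_\varepsilon\eta)_t=\varepsilon^{-1}\int_{(t-\varepsilon)^+}^t\eta_sds$. Define the *smoothed coefficients* by $\varphi^\varepsilon(t,\eta)=\varphi(t,R_\varepsilon\eta)$, and let $V^{k,\varepsilon}$ be the corresponding values.

**Lemma 3.2.** *The smoothed coefficients satisfy Assumptions 1 with the same $K$. Moreover,*
$$|\varphi^\varepsilon(t,\eta)-\varphi^\varepsilon(t,\eta')|+|V^{k,\varepsilon}(t,x,\eta)-V^{k,\varepsilon}(t,x,\eta')|\le C\varepsilon^{-1}\|\eta-\eta'\|_t,\tag{3.3}$$
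*and $V^{k,\varepsilon}\to V^k$ pointwise as $\varepsilon\downarrow0$ for each finite $k$.*

*Proof.* The map $R_\varepsilon$ is non-anticipative and contracts both norms, and $\sup_{s\le t}|(R_\varepsilon\eta)_s|\le\varepsilon^{-1}\|\eta\|_t$. Together with (3.2), this gives the first two claims.

Now run the same control in the original and the smoothed equation. The proof of (3.2) applies with $z=z'$ and $e_s=\sum_\varphi|\varphi(s,X)-\varphi(s,R_\varepsilon X)|$, and $\mathbb E\int e_s^2ds\le C\,\mathbb E\|X-R_\varepsilon X\|_T$. This tends to zero uniformly over the controls, because $X$ is the sum of the fixed path $\eta^{t,x}$, an Itô process with bounded coefficients, and at most $k$ steps of size at most $K$. $\square$

For the uncontrolled trajectory $X$ from $z$, write $Z_s=(s,X_s,X)$.

**Lemma 3.3 (Bellman's principle).** *For $k\le\infty$, the process $V^k(Z_s)+\int_t^sf(r,X)dr$ is a continuous supermartingale. It is a martingale up to $\tau^k=\inf\{s\ge t:Z_s\in\mathcal I_k\}\wedge T$. For $k\ge1$ we have $V^k\ge\mathcal MV^{k-1}$.*

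*Proof.* Let $k$ be finite, and let $\hat Z$ be an $\mathcal F_\sigma$-measurable state at a stopping time $\sigma$. Then $V^k(\hat Z)$ is the essential supremum of the conditional payoffs from $\hat Z$ with at most $k$ impulses. For countably valued $\hat Z$ this follows from the independence of Brownian increments. The general case follows by approximation, using (3.2) and the separability of $L^1$. This settles $k=0$.

For $k\ge1$, split a control into its first impulse and the rest. This identifies the process in the statement as the Snell envelope of
$$\int_t^sf(r,X)\,dr+\mathcal MV^{k-1}(Z_s)\mathbf 1_{\{s<T\}}.$$
By uniform convergence the same holds for $k=\infty$. This reward is continuous except for an upward jump at $T$. Hence its envelope is a martingale until it first meets the reward [14]. $\square$

## 4 Verification theorem

We first say what a sufficiently regular solution is, and show what its existence implies. Existence is proved in Section 5.

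At a state $z$ we write $a,b,f$ for the values of the coefficients at $(t,\eta^{t,x})$. Following Dupire [13], $\partial_tW(z)$ is the right derivative of $h\mapsto W(t+h,x,\eta^{t,x})$ at $0$. Since second derivatives need not exist on the free boundary, we also put
$$\mathcal LW(z)=\limsup_{h\downarrow0}h^{-1}\,\mathbb E\big[W(t+h,x+ah+bB_h,\eta^{t,x})-W(z)\big].$$

**Definition 4.1.** A bounded function $W$ of the state, vanishing at $t=T$, is a *regular solution* of the quasi-variational inequality $\max\{\mathcal LW+f,\mathcal MW-W\}=0$ if the following hold.

(i) $DW$ exists, and for some constant $L$
$$|W(t,x,\eta)-W(t,x,\eta')|\le L\|\eta-\eta'\|_t,\tag{4.1}$$
$$|W(t+h,x,\eta^{t,x})-W(t,x,\eta)|\le Lh,\tag{4.2}$$
$$|DW(t,x,\eta)-DW(t,x',\eta)|\le L|x-x'|.\tag{4.3}$$

(ii) $W\ge\mathcal MW$ and $\mathcal LW+f\le0$ at every state with $t<T$.

(iii) On $\{W>\mathcal MW,\ t<T\}$ the derivatives $\partial_tW$ and $D^2W$ exist, $D^2W$ is continuous, and
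$$\partial_tW+a\cdot DW+\tfrac12\operatorname{tr}(bb^\top D^2W)+f=0.\tag{4.4}$$

**Lemma 4.1.** *Let $W$ be bounded and satisfy (i), and put $q_h(z)=h^{-1}(\mathbb EW(Z_{t+h})-W(z))$. Then $q_h$ is uniformly bounded and $\limsup_{h\downarrow0}q_h=\mathcal LW$. If $D^2W$ is continuous near $z$, then*
$$q_h(z)=\frac{W(t+h,x,\eta^{t,x})-W(z)}h+a\cdot DW(z)+\tfrac12\operatorname{tr}\big(bb^\top D^2W(z)\big)+o(1).\tag{4.5}$$

*Proof.* The gradient $DW$ is bounded, by (4.3) and the boundedness of $W$. By (4.1), replacing the history in $Z_{t+h}$ by $\eta^{t,x}$ costs $O(h^{3/2})$ in mean. Taylor's formula and (4.2) then bound $q_h$.

By (2.1) and right-continuity, $X_{t+h}-x-ah-b(B_{t+h}-B_t)$ has mean $o(h)$ and $L^2$ norm $o(\sqrt h)$. By (4.3), dropping this remainder costs $o(h)$. This gives the second claim, and a second order expansion gives (4.5). $\square$

**Theorem 4.1.** *Suppose that $W$ is a regular solution. Then $W=V$. It is optimal to intervene at the successive entries into $\{W=\mathcal MW\}$, using a maximiser in $\mathcal MW$. The gradient $DW$ is Lipschitz with respect to $\mathsf d$. High contact holds: if $W(z)=\mathcal MW(z)$, then for every maximiser $u$*
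$$DW(t,x,\eta)=D\Gamma(x,u)^\top DW(t,\Gamma(x,u),\eta)-D\ell(x,u,t).\tag{4.6}$$

*Proof.* For a stopping time $\tau\ge t$ bounded away from $T$, the Markov property of $Z$ and telescoping give
$$\mathbb EW(Z_\tau)-W(z)=\lim_{h\downarrow0}\mathbb E\int_t^\tau q_h(Z_s)\,ds.$$
By Lemma 4.1, (ii) and Fatou's lemma,
$$W(z)\ge\mathbb E\Big[\int_t^\tau f(s,X)\,ds+W(Z_\tau)\Big].$$
By (iii) and (4.5), equality holds if $W>\mathcal MW$ before $\tau$. Both statements extend to $\tau\le T$ by continuity.

Apply this between the impulses of a control, and apply $W\ge\mathcal MW$ at the impulses. If $\hat Z_j$ is the state after the $j$th impulse, then
$$W(z)\ge\mathbb E\Big[\int_t^{\tau_j}f\,ds-\sum_{i\le j\wedge N}\ell(x_i,\xi_i,\tau_i)+W(\hat Z_j)\Big].$$
Letting $j\to\infty$ gives $W\ge V$. For the stated strategy, with a measurable choice of maximiser, equality holds. Since $\ell\ge K^{-1}$, this forces $\mathbb EN<\infty$, and in the limit $W(z)=J(z,\nu)$.

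Next let $z,z'$ have the same present state $x$, and let $\mathsf d(z,z')\le1$. On the unit ball around $x$, the function $W(t,\cdot,\eta)-W(t',\cdot,\eta')$ is $O(\mathsf d(z,z')^2)$ and has a $2L$-Lipschitz gradient. Its gradient at $x$ is therefore $O(\mathsf d(z,z'))$. With (4.3) and the boundedness of $DW$, this gives the Lipschitz bound.

Finally, $W(t,\cdot,\eta)-W(t,\Gamma(\cdot,u),\eta)+\ell(\cdot,u,t)$ is non-negative, differentiable and zero at $x$. This gives (4.6). $\square$

## 5 Existence of a regular solution

The main result of the paper is the following.

**Theorem 5.1.** *Under Assumptions 1 and 2, the value $V$ is a regular solution. The estimates (4.1)–(4.3) hold for $V$ and for every $V^k$, with a constant depending only on $n,T,K$.*

We prove the estimates for smoothed coefficients and finite $k$, and pass to the limit at the end. Until then we drop $\varepsilon$ from the notation.

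Let $\mu\ge1$ be a parameter, and put $\theta=e^{-\mu/K}$. **The constants $C$ do not depend on $\mu$, $k$ or $\varepsilon$.** Constants $C_\mu$ may depend on $\mu$ but not on $k$ or $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on all three.

With $\lambda=\lambda(\mu)$ from the next lemma, define the weights
$$w_k(z)=\exp\big(\mu(KT-V^k(z))+\lambda(T-t)\big).$$
They satisfy $1\le w_k\le\bar w:=e^{(2\mu K+\lambda)T}$ and $|w_k(z)-w_k(z')|\le C_\mu\mathsf d(z,z')$. Their essential property is that
$$w_{k-1}(t,\Gamma(x,u),\eta)\le\theta\,w_k(z)\quad\text{if }z\in\mathcal I_k\text{ and }u\text{ attains }\mathcal MV^{k-1}(z).\tag{5.1}$$

**Lemma 5.1.** *There is $\lambda>0$, depending only on $\mu,n,T,K$, such that $\mathbb E\sup_{t\le s\le\tau^k}w_k(Z_s)\le2w_k(z)$.*

*Proof.* Let $M_s=V^k(Z_{s\wedge\tau^k})-V^k(z)+\int_t^{s\wedge\tau^k}f\,dr$. This is a continuous martingale. By (3.1), $\mathbb E[(M_{s'}-M_s)^2\mid\mathcal F_s]\le C_0(s'-s)$ with $C_0=C_0(n,T,K)$, so $d\langle M\rangle\le C_0\,ds$.

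With $\lambda=\mu K+C_0\mu^2$ we get, for $s\le\tau^k$,
$$w_k(Z_s)\le w_k(z)\,\mathcal E_s^{1/2},\qquad\mathcal E=\exp(-2\mu M-2\mu^2\langle M\rangle).$$
Since $\mathbb P(\sup\mathcal E\ge y)\le1/y$, we have $\mathbb E\sup\mathcal E^{1/2}\le2$. $\square$

We measure the dependence on the history by
$$\Lambda_k=\lim_{r\downarrow0}\ \sup\Big\{\frac{|V^k(t,x,\eta)-V^k(t,x,\eta')|}{w_k(t,x,\eta)\,\|\eta-\eta'\|_t}:\ 0<\|\eta-\eta'\|_t\le r\Big\}.$$
This is finite by (3.3). Subdividing the segment from $\eta$ to $\eta'$ gives
$$|V^k(t,x,\eta)-V^k(t,x,\eta')|\le\bar w\Lambda_k\|\eta-\eta'\|_t.\tag{5.2}$$

Let $H_k\in[0,\infty]$ be the least constant such that, at every state with $t<T$,
$$\limsup_{y\to0}\frac{|\Delta^2_yV^k(z)|}{|y|^2}\le H_kw_k(z),\qquad\limsup_{h\downarrow0}\frac{|V^k(t+h,x,\eta^{t,x})-V^k(z)|}h\le H_kw_k(z).$$
If $H_k<\infty$, Lemma 2.1(i) shows that $V^k$ is $C^{1,1}$ in $x$, with Hessian of operator norm at most $H_kw_k$ for a.e. $x$. Put $S_k=H_k+\Lambda_k$ and $S_{-1}=\Lambda_{-1}=0$.

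For a path $\gamma$, let $P^\gamma$ be the Gaussian operators of Section 2 with $\alpha=a(\cdot,\gamma)$ and $\beta=b(\cdot,\gamma)$. The next lemma measures the error made by freezing the history.

**Lemma 5.2.** *Let $\gamma$ equal $x_0$ on $[t,T]$, and put*
$$E_h=P^\gamma_{t,t+h}[V^k(t+h,\cdot,\gamma)](x)+\int_t^{t+h}f(s,\gamma)\,ds-V^k(t,x,\gamma).$$
*Then $E_h\le\bar w\Lambda_k|x-x_0|h+O(h^{3/2})$, where the remainder is uniform in $t,x,\gamma$ when $x=x_0$. If $(t,x,\gamma)\notin\mathcal I_k$, then $|E_h|\le\bar w\Lambda_k|x-x_0|h+o(h)$.*

*Proof.* Let $X$ be the uncontrolled trajectory from $(t,x,\gamma)$. With remainders measured in $L^2$,
$$\|X-\gamma\|_{t+h}\le|x-x_0|h+O(h^{3/2}).$$
By (3.3), the coefficients along $X$ and along $\gamma$ differ by $O(h)$ on $[t,t+h]$. So $X_{t+h}$ is within $O(h^{3/2})$ of the Gaussian variable defining $P^\gamma_{t,t+h}$. By (3.1) and (5.2),
$$\Big|E_h-\mathbb E\Big[V^k(Z_{t+h})+\int_t^{t+h}f(s,X)\,ds-V^k(t,x,\gamma)\Big]\Big|\le\bar w\Lambda_k|x-x_0|h+O(h^{3/2}).$$
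The expectation is non-positive by Lemma 3.3. Outside the closed set $\mathcal I_k$ it is $o(h)$, because then $\mathbb P(\tau^k<t+h)=o(h)$. $\square$

We can now bound $H_k$ and $\Lambda_k$ in terms of each other.

**Lemma 5.3.** *If $S_{k-1}<\infty$, then $H_k\le C_\mu+C\theta(\Lambda_k+S_{k-1})$.*

*Proof.* Fix $z_0=(t_0,x_0,\eta)$ with $t_0<T$. Put $\gamma=\eta^{t_0,x_0}$, $S=S_{k-1}$ and
$$v(t,x)=V^k(t\wedge T,x,\gamma)+\int_{t_0}^{t\wedge T}f(s,\gamma)\,ds,\qquad I=\{(t,x):t_0\le t\le T,\ (t,x,\gamma)\in\mathcal I_k\}.$$
We verify the hypotheses of Lemma 2.2 for $P^\gamma$, extended by standard Brownian motion after $T$. For $t\ge T$ we have $F_h=0$. By Lemma 5.2,
$$\limsup_{h\downarrow0}F_h\le\bar w\Lambda_kd_0\ \text{ everywhere},\qquad\limsup_{h\downarrow0}|F_h|\le\bar w\Lambda_kd_0\ \text{ off }I.\tag{5.3}$$

*Contact points.* Let $(t_1,x_1)\in I$, with maximiser $u$ and target $y_1=\Gamma(x_1,u)$. Then
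$$V^k(t,x,\gamma)\ge V^{k-1}(t,\Gamma(x,u),\gamma)-\ell(x,u,t),$$
with equality at $(t_1,x_1)$. Comparing $\gamma$ with $\gamma^{s,y}$ shows that the right Dini derivatives of $s\mapsto V^{k-1}(s,y,\gamma)$ are bounded in absolute value by
$$\big(H_{k-1}+\Lambda_{k-1}|y-x_0|\big)\,w_{k-1}(s,y,\gamma).$$

Let $0<\rho\le1$. Expanding the lower bound first in $x$ and then in $t$, we find $q$ with $|q|\le C$ such that
$$v(t,x)\ge v(t_1,x_1)+q\cdot(x-x_1)-A\,d_1(t,x)^2\qquad(t\ge t_1,\ d_1\le\rho).\tag{5.4}$$
Here $A=C\big(1+S(1+|x_1-x_0|)w^*\big)$, and $w^*$ is the supremum of $w_{k-1}(s,y,\gamma)$ over $|y-y_1|\le\rho$ and $t_1\le s\le(t_1+\rho^2)\wedge T$.

Write $d=d_0(t_1,x_1)$. If $d\le1$, then (5.1) and the continuity of the weights give $w^*\le\theta w_k(z_0)+C_\mu(d+\rho)$. If $d>1$, then $(1+|x_1-x_0|)w^*\le2\bar wd$. In both cases
$$A\le C\big(1+\theta Sw_k(z_0)\big)+C_\mu S(d+\rho).\tag{5.5}$$
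Fix $\rho$, depending only on $\mu,n,T,K$, so small that $(C_\mu+\bar w)\rho\le\theta$ for the constant in (5.5). Put
$$Q=C\big(\rho^{-1}+\theta(\Lambda_k+S)\,w_k(z_0)\big),$$
with $C$ sufficiently large.

*The hypotheses of Lemma 2.2.* Integrate (5.4) against the Gaussian kernel. Its tails contribute $o(h)$, so $\liminf F_h(t_1,x_1)\ge-CA$. With (5.3) and (5.5) this gives (a). Condition (b) follows from (3.1), since $Q\rho\ge C$. Condition (c) follows from (5.4) and (5.5) where $d_1\le\rho$. Where $d_1>\rho$, it follows from (3.1) and $Cd_1\le Cd_1^2/\rho$.

*Conclusion.* By (2.3), the spatial bound in the definition of $H_k$ holds at every state, with the constant $\tilde H=C(\rho^{-1}+\theta(\Lambda_k+S))$. Hence the Hessian of $V^k$ is bounded by $\tilde Hw_k$. Now write
$$v(t_0+h,x_0)-v(t_0,x_0)=hF_h(t_0,x_0)-\big(P^\gamma_{t_0,t_0+h}v(t_0+h)(x_0)-v(t_0+h,x_0)\big).$$
By (a) and Taylor's formula, this is at most $\big(Q+C+C\tilde Hw_k(z_0)\big)h+o(h)$ in absolute value. Therefore $H_k\le C\tilde H$. $\square$

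**Lemma 5.4.** *If $H_k<\infty$, then $\Lambda_k\le C(1+H_k+\theta\Lambda_{k-1})$.*

*Proof.* Let $z=(t,x,\eta)$ and $z'=(t,x,\eta')$, and let $X$ be the uncontrolled trajectory from $z$. Instead of solving the equation from $z'$, we attach the same future to the other history. Let $X'$ equal $\eta'$ on $[0,t)$ and $X$ on $[t,T]$, and put
$$Z_s'=(s,X_s,X'),\qquad e_s=\sum_{\varphi\in\{a,b,f\}}|\varphi(s,X)-\varphi(s,X')|.$$
By (2.2) we have, pathwise,
$$\int_t^Te_s\,ds\le3K\|\eta-\eta'\|_t.\tag{5.6}$$
We claim that, for a suitable $C$, the following process is a supermartingale:
$$\Xi_s=V^k(Z_s')+\int_t^s\big[f(r,X)-C(1+H_k)\,w_k(Z_r')\,e_r\big]dr.$$

Condition on $\mathcal F_s$. Let $\gamma,\gamma'$ be the paths $X,X'$ stopped at $s$, and let $g=V^k(s+h,\cdot,\gamma')$. As in the proof of Lemma 5.2,
$$\mathbb E[V^k(Z'_{s+h})\mid\mathcal F_s]=P^\gamma_{s,s+h}g(X_s)+O(h^{3/2}).$$
That lemma, applied at $Z_s'$, gives
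$$P^{\gamma'}_{s,s+h}g(X_s)+\int_s^{s+h}f(r,\gamma')\,dr\le V^k(Z_s')+O(h^{3/2}).$$

Let $(\mathsf m,\Sigma)$ and $(\mathsf m',\Sigma')$ be the means and covariances of the two Gaussian laws. For $0\le\vartheta\le1$, let $G_\vartheta$ be Gaussian with linearly interpolated mean and covariance. Then
$$(P^\gamma_{s,s+h}-P^{\gamma'}_{s,s+h})g(X_s)=\int_0^1\mathbb E\Big[(\mathsf m-\mathsf m')\cdot Dg(G_\vartheta)+\tfrac12\operatorname{tr}\big((\Sigma-\Sigma')D^2g(G_\vartheta)\big)\Big]d\vartheta.$$
By the gradient and Hessian bounds and the continuity of $w_k$, this is at most
$$C(1+H_k)\,w_k(Z_s')\int_s^{s+h}\big(|a(r,\gamma)-a(r,\gamma')|+|b(r,\gamma)-b(r,\gamma')|\big)dr+O(h^{3/2}).$$
Replacing $\gamma,\gamma',w_k(Z_s')$ by $X,X',w_k(Z_r')$ in the time integrals costs another $O(h^{3/2})$ in conditional mean. Thus $\mathbb E[\Xi_{s+h}-\Xi_s\mid\mathcal F_s]\le O(h^{3/2})$ uniformly. Summing over fine partitions proves the claim.

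Stop at $\tau=\tau^k$, the entry time of $Z$. Lemma 3.3, the claim and (5.6) give
$$V^k(z)-V^k(z')\le\mathbb E[V^k(Z_\tau)-V^k(Z_\tau')]+C(1+H_k)\|\eta-\eta'\|_t\,\mathbb E\sup_{s\le\tau}w_k(Z_s').$$
Let $\|\eta-\eta'\|_t$ be small, so that $w_k(Z_s')\le2w_k(Z_s)$. On $\{\tau=T\}$ both values at $\tau$ vanish. On $\{\tau<T\}$, let $y$ be the target of an optimal impulse at $Z_\tau$. The same impulse is available at $Z_\tau'$, so by (5.1)
$$V^k(Z_\tau)-V^k(Z'_\tau)\le V^{k-1}(\tau,y,X)-V^{k-1}(\tau,y,X')\le(\Lambda_{k-1}+1)\,\theta\,w_k(Z_\tau)\|\eta-\eta'\|_t.$$
Lemma 5.1 now gives
$$V^k(z)-V^k(z')\le C(1+H_k+\theta\Lambda_{k-1})\,w_k(z)\|\eta-\eta'\|_t.$$
Exchanging $z$ and $z'$ completes the proof. $\square$

*Proof of Theorem 5.1.* Each $\Lambda_k$ is finite, so each $S_k$ is finite by Lemma 5.3 and induction. The last two lemmas combine to give
$$S_k\le C_\mu+C\theta(S_k+S_{k-1}).$$
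Since $C$ does not depend on $\mu$, we may fix $\mu$ with $C\theta\le\frac14$. Induction then gives $S_k\le2C_\mu$ for all $k$ and $\varepsilon$. From now on $\mu$, $\bar w$ and $\rho$ depend only on $n,T,K$.

By (5.2) and the definition of $H_k$, the functions $V^{k,\varepsilon}$ satisfy (4.1)–(4.3) with one constant. These bounds survive pointwise limits. By Lemmas 3.2 and 3.1 they hold for $V^k$ and $V$, which is (i). Property (ii) follows from Lemmas 3.3 and 4.1.

For (iii), let $V-\mathcal MV>\sigma$ at $z_0$, where $0<\sigma\le1$. For large $k$ and then small $\varepsilon$, also $V^{k,\varepsilon}-\mathcal MV^{k-1,\varepsilon}>\sigma$ at $z_0$. By (3.1), the number $r$ in the application of Lemma 2.2 is then at least $\sigma/C$, while $Q\le C$. Passing to the limit in (2.4) gives
$$|\Delta_y^3V(z_0)|\le C\sigma^{-1/2}|y|^{5/2}\qquad(|y|\le\sigma/C).$$
By Lemma 2.1(ii), $V$ is $C^{2,1/2}$ in $x$, locally uniformly on $\{V>\mathcal MV\}$. As $V$ is continuous, the Arzelà–Ascoli theorem shows that $D^2V$ is jointly continuous there.

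On this set $\mathbb P(\tau^\infty<t+h)=o(h)$, so $q_h\to-f$ by Lemma 3.3. By (4.5), $\partial_tV$ exists and (4.4) holds. $\square$

## 6 Applications to SDDEs, interventions on a grid and a counterexample

### 6.1 SDDEs and the Markovian case

Fix a càdlàg initial segment on $[-\delta,0]$, used for the path at negative times, and consider
$$dX_t=\bar a(t,X_t,X_{t-\delta})\,dt+\bar b(t,X_t,X_{t-\delta})\,dB_t,$$
with running reward $\bar f(t,X_t,X_{t-\delta})$.

**Corollary 6.1.** *Let $\bar a,\bar b,\bar f$ be bounded, continuous and uniformly Lipschitz in the two space variables. Let $\bar b\bar b^\top$ be uniformly positive definite, and let Assumptions 2 hold. Then $V$ is the unique regular solution and satisfies (4.6). The constant in (4.1)–(4.3) does not depend on $\delta\ge0$.*

*Proof.* Condition (2.1) is clear, and (2.2) follows from a shift of the time variable. The constants do not depend on $\delta$. $\square$

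The same proof covers several delays and distributed delays. The case $\delta=0$ is the Markovian one.

### 6.2 Interventions on a grid

Discrete-time methods, such as the one used in [17], intervene only at multiples of a step $h=T/j$, $j\in\mathbb N$. Let $V_h$ be the value under this restriction, with the dynamics unchanged. High contact gives the first order rate known for Markovian stopping with a semiconvex payoff [1].

**Theorem 6.1.** *Under Assumptions 1 and 2, $0\le V(z)-V_h(z)\le Ch$ whenever $t$ is a grid time.*

*Proof.* Put $G=V-\mathcal MV$. If $z_1\in\mathcal I_\infty$, then (4.1)–(4.3) and (4.6), used with a maximiser at $z_1$, give
$$G(s,x,\eta)\le C\big(|x-x_1|^2+s-t_1+\|\eta_1^{t_1,x_1}-\eta\|_s\big)\qquad(s\ge t_1).$$
So if the uncontrolled state meets $\mathcal I_\infty$ during a grid step, the conditional mean of $G$ at the end of that step is at most $C_1h$. We may assume $2C_1h\le1/(2K)$, since otherwise the claim is trivial.

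At each grid time, apply maximising impulses for as long as $G\le2C_1h$. This condition never holds at $T$. Each such impulse raises $V$ by at least $1/(2K)$. By Lemma 4.1, the mean of $V$ changes by at most $Ch$ during a step. Hence $\mathbb EN\le C$.

Let $A_i$ be the event that the state meets $\mathcal I_\infty$ during the $i$th step. By Markov's inequality, that step ends with an impulse with probability at least $\mathbb P(A_i)/2$. Thus $\sum_i\mathbb P(A_i)\le2\mathbb EN$.

Now telescope $V$ along the controlled trajectory. Each impulse loses at most $2C_1h$. By Lemmas 3.3 and 4.1, the $i$th step loses at most $Ch\,\mathbb P(A_i)$ in mean. The total loss is at most $Ch\,\mathbb EN\le Ch$. $\square$

### 6.3 A counterexample

**Theorem 6.2.** *Let $1<p\le2$. There are data with $n=3$ that satisfy Assumptions 1 and 2, except that $b$ satisfies $(L^p)$ in place of (2.2), and for which (4.3) holds for no constant $L$. If $p=2$, then $V$ is not differentiable in $x$ at some boundary point of the intervention region. These data also satisfy the assumptions of [17].*

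*Proof. Step 1: the data.* Let $T=2$ and $a=0$, and write the position as $(x,y)\in\mathbb R\times\mathbb R^2$. For a path $\eta=(x_s,y_s)_s$ put
$$\Phi(\eta)=\Big(\int_0^1\chi(x_s)^p\,ds\Big)^{1/p},\qquad\chi(x)=\min\{1,(|x|-1)^+\}.$$
Let $g(y)=\cos y_1+\cos y_2+\cos(y_1+y_2)$. Its Hessian is periodic and never zero, so $E=D^2g/|D^2g|^2$, with the Frobenius norm, is smooth and bounded. Fix $\kappa>0$ with $\kappa|E|\le\frac12$. For a large parameter $\beta$, put
$$b(t,\eta)=\operatorname{diag}\Big(1,\big(I-\kappa\mathbf 1_{\{t\ge1\}}\Phi(\eta)E(y_t)\big)^{1/2}\Big),\qquad f(t,\eta)=\frac{4\beta}\kappa\Big(g-\frac{2-t}2\operatorname{tr}D^2g\Big)(y_t).$$

Let $U=\{-1,1\}$ and $\ell=2-u\sin x$. An impulse replaces $x$ by $\Gamma_1(x)$ and leaves $y$ unchanged. Here $\Gamma_1$ is smooth, vanishes on $[-5,5]$, and satisfies $0\le\Gamma_1'\le1$, with $\Gamma_1'=1$ outside $[-6,6]$. The functional $\Phi$ is $1$-Lipschitz on $L^p(0,1)$, and hence also on $L^2(0,1)$. So all the stated hypotheses hold.

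Apply Itô's formula to $(2-s)g(y_s)$. For $t\le1$ and any control,
$$\mathbb E\int_t^2f\,ds=\frac{4\beta}\kappa(2-t)g(y)-\beta\,\mathbb E\Phi.$$
The problem thus reduces to maximising $\mathbb E[-\beta\Phi-\sum\ell]$ for a scalar Brownian motion with impulses. Impulses after time $1$ are useless.

Let $v(t,x)$ be the reduced value for a history with $\chi=1$ on $[0,t)$, and put $\zeta(t)=v(t,0)$. For $|x|\le5$ the obstacle is
$$\psi(t,x)=\zeta(t)-2+|\sin x|.$$

*Step 2: the obstacle.* Let $q>0$ be the probability that a Brownian motion oscillates by less than $1$ on $[0,1]$. We claim that, for $0\le s<t\le1$,
$$q\beta(t^{1/p}-s^{1/p})\le\zeta(s)-\zeta(t)\le\beta(t^{1/p}-s^{1/p}),\qquad\zeta(t)\ge-\beta t^{1/p}-c_0,\tag{6.1}$$
where $c_0$ is an absolute constant.

Shift a control from $(t,0)$ back to time $s$, and make no impulses in the added time. The costs are unchanged and $\Phi$ does not increase. With probability at least $q$ the trajectory stays in $(-1,1)$ until time $1$, and then $\Phi$ drops from $t^{1/p}$ to $s^{1/p}$. This is the first inequality. Shifting forward raises $\Phi^p\ge s$ by at most $t-s$, which gives the second by concavity. For the third, intervene whenever $|x|=1$.

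*Step 3: contact points.* Let $t\le\frac12$ and $|x-\pi|\le\frac12$. Let $\tilde B$ be the increment of $B^1$ after $t$, and put $\varsigma=\inf\{s:|\tilde B_s|=\frac12\}\wedge\frac12$. Given a control, let $\sigma$ be the minimum of $\varsigma$ and the waiting time until the first impulse. Up to time $t+\sigma$ the trajectory stays in $(2,5)$, where $\chi=1$.

On $\{\sigma<\varsigma\}$ the conditional payoff is at most $\psi(t+\sigma,x+\tilde B_\sigma)$. On $\{\sigma=\varsigma\}$ it is at most $-\beta(t+\sigma)^{1/p}$, which by (6.1) exceeds the same quantity by at most $c_0+2$. Also $\mathbb P(\sigma=\varsigma)\le\mathbb E[4\tilde B_\sigma^2+2\sigma]=6\mathbb E\sigma$. Hence $G=v-\psi\ge0$ satisfies
$$G(t,x)\le\sup_{\sigma\le\varsigma}\mathbb E\Big[|\sin(x+\tilde B_\sigma)|-|\sin x|+6(c_0+2)\sigma-q\beta\big((t+\sigma)^{1/p}-t^{1/p}\big)\Big].\tag{6.2}$$

The function $|\sin|$ is concave on $[\pi,\pi+1]$, and $(t+\sigma)^{1/p}-t^{1/p}\ge\sigma/2$. So for large $\beta$,
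$$G(t,\pi+\tfrac12)=0\qquad(t\le\tfrac12).$$
On the other hand, $G(t,\pi)>0$ for $0<t\le\frac12$. Indeed, waiting a short time $h$ gains order $\sqrt h$ from $|\sin|$, and by (6.1) it loses only $O(h)$.

*Step 4: the kink.* Let $p=2$ and $t=0$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|\tilde B_\sigma|\le c_1\mathbb E\sqrt\sigma$, so the right side of (6.2) is zero for large $\beta$. Thus
$$v(0,x)=\zeta(0)-2+|\sin x|\qquad(|x-\pi|\le\tfrac12).$$
This function is not differentiable at $\pi$. By Step 3, $(0,\pi)$ is a limit of continuation points.

*Step 5: failure of (4.3).* Let $1<p\le2$, and suppose that $v_x$ is $L$-Lipschitz in $x$ for all $t\le\frac12$. Where $G>0$ and $2<x<5$, the function $v$ solves $v_t+\frac12v_{xx}=0$, so $|v_t|\le L/2$.

The derivative of $t^{1/p}$ blows up at $0$. By (6.1) there is therefore $t_*\in(0,\frac12)$ such that, for $2<x<5$ and $0<s<t\le t_*$,
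$$G(s,x)>0\quad\Longrightarrow\quad G(t,x)\ge t-s.$$
Let $r(t)\in(\pi,\pi+\frac12]$ be the first zero of $G(t,\cdot)$ to the right of $\pi$. By continuity $G(t,\cdot)\ge t-s$ on $[\pi,r(s)]$, so $r(t)>r(s)$. Since $G(t,\cdot)$ and its derivative vanish at $r(t)$,
$$t-s\le G(t,r(s))\le\tfrac12(L+1)\big(r(t)-r(s)\big)^2.$$
Take square roots and sum over a partition of $[t_*/2,t_*]$ into $j$ equal parts. This gives $\sqrt{jt_*/(L+1)}\le\frac12$ for every $j$, a contradiction. $\square$
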